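# Noise That Does Not Average Out: The Variance of Tree and Random Forest Imputed Estimators with Many Correlated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variance estimators for tree-based imputation are derived with the partition held fixed. This presumes that the noise fitted in different terminal nodes cancels in the imputed mean. We show that correlation between the predictors can prevent this cancellation. In a model with many equicorrelated binary predictors and a constant regression function, the direction of the first CART split propagates through the tree, alternating from one level to the next. The imputed estimator is exactly unbiased, yet its variance can be of order $n^{-c}$, up to logarithms, for any $c\in(0,1)$ and however many trees are used. We obtain the asymptotic variance, a phase transition at correlation $3/4$, and the limiting distribution, which is uniform for large forests grown on half-samples. The cross-validated variance estimator has relative bias tending to $-100\%$, and no variance estimator is consistent throughout a neighbourhood of the model. Computing the node means out of bag restores the rate $1/n$.

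**Key words:** Imputation; Item nonresponse; Correlated predictors; Random forest; Limiting distribution; Variance estimation.

## 1 Introduction

Regression trees and random forests (Breiman, 2001) have become serious candidates for the treatment of item nonresponse. Dagdoug, Goga and Haziza (2025), hereafter DGH, proved that the resulting estimator of a population mean is mean square consistent, even with a diverging number of predictors. They also proposed variance estimators, which they derived conditionally on the partition and protected against overfitting by cross-validating the residuals.

A plausible idea underlies such estimators. Every terminal node overfits, but some do so upwards and others downwards, so an average over many nodes should keep a variance of order $1/n$. We ask whether this is true when the predictors are numerous and equicorrelated, as in one of the simulation designs of DGH. The answer is negative. Disjoint nodes can overfit in the same direction, to the point that the mean of all imputed values is as variable as a single imputed value, up to a factor $\log^2 n$.

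The closest work is that of Dagdoug and Haziza (2026). They bound the error of an imputed estimator by the prediction error, note that cancellations could make it smaller, and report nearest-neighbour simulations in which bias is the main obstacle to root-$n$ inference. Chernozhukov et al. (2018) illustrate overfitting bias with a learner constructed for that purpose. Cattaneo et al. (2022) establish slow pointwise convergence of CART on pure noise. Chetverikov et al. (2026) show that forests with one predictor and bounded node size are inconsistent, and that doubly robust confidence intervals built on them can undercover. In our setting the forest is a consistent predictor and the imputed estimator has no bias at all. Selection among $p$ variables is known to inflate a standardized estimate to the order $\sqrt{\log p}$ (e.g., Berk et al., 2013), which accounts for our result at depth one. The growth with the depth appears to be new, and we know of no earlier limiting distribution for an imputed mean based on adaptive CART trees of diverging depth.

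Section 2 describes the model. Section 3 treats a single tree and Section 4 treats forests. Variance estimation is examined in Section 5 and the hyper-parameters in Section 6. Section 7 concludes. The proofs are in the Appendix.

## 2 The setup

Let $U$ be a population of size $N$ with mean $\mu=N^{-1}\sum_{k\in U}y_k$. A sample $S$ of size $n$ is selected by simple random sampling without replacement, with any sampling fraction. The response indicators $r_k$ divide $S$ into respondents $S_r$ and nonrespondents $S_m$, of sizes $n_r$ and $n_m$. The predictors $\mathbf x_k=(x_{k1},\dots,x_{kp})$ are observed on $S$. We disregard the exponentially unlikely event $n_r=0$.

**(H1)** The vectors $(F_k,\mathbf x_k,r_k,y_k)$ are i.i.d., where $F_k$ is an unobserved class, uniform on $\{-1,1\}$.

a) Given $F_k$, the variables $x_{k1},\dots,x_{kp},r_k$ are independent. Each $x_{kj}$ takes values in $\{-1,1\}$ and has conditional mean $\sqrt\rho\,F_k$, where $0<\rho\le\rho^*<1$.

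b) $\mathbb P(r_k=1\mid F_k=\pm1)=q_\pm$, for constants $0<q_+<q_-<1$.

c) $y_k=m_0+\epsilon_k$, where $\epsilon_k$ is independent of $(F_k,\mathbf x_k,r_k)$ and has a fixed, bounded, symmetric distribution with variance $\sigma^2>0$.

Any two predictors thus have correlation $\rho$. The data are missing at random and the response probabilities are bounded away from zero. A constant regression function removes approximation error and isolates the effect of fitting noise. Write

$$\delta=\sqrt\rho,\qquad \tau=\sqrt{1-\rho},\qquad \bar q=\frac{q_++q_-}{2},\qquad \alpha_\pm=\frac{q_\pm}{2\bar q},\qquad \kappa=\alpha_--\alpha_+ .$$

Here $\alpha_\pm$ are the class probabilities of a respondent, and $\kappa$ is the coefficient of variation of the response probabilities.

We use Breiman's algorithm with subsampling, as in Result 4.2 of DGH. Tree $b$ is grown on a simple random subsample $S_b\subseteq S_r$ of size $a=\lceil\phi n_r\rceil$, where $0<\phi\le1$. At each node, $p_0\le p$ candidate predictors are drawn independently of the data. Among the candidates that are not constant on the node, the one that most reduces the residual sum of squares is selected, with ties going to the smallest index. A node is terminal if it has depth $K\ge1$ or if no candidate can split it. The tree $\widehat m^{(b)}$ predicts by node means, and the $B$ trees are i.i.d. given the data. The imputed estimators are

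$$\widehat\mu^{(b)}_{tree}=\frac1n\Big(\sum_{k\in S_r}y_k+\sum_{k\in S_m}\widehat m^{(b)}(\mathbf x_k)\Big),\qquad \widehat\mu_{rf}=\frac1B\sum_{b=1}^B\widehat\mu^{(b)}_{tree}. \tag{1}$$

CART imputation is the case $B=1$, $\phi=1$, $p_0=p$.

As $n\to\infty$, the quantities $N,p,p_0,\rho,K,\phi$ and $B$ may all vary. Let $L=\log p_0$.

**(H2)** $L\to\infty$ and

a) $\rho\ge L^{\eta-1}$ for some fixed $\eta\in(0,1)$;

b) $\rho K\log(eK/\rho)=o\{(\log L)^2\}$;

c) $(2/\tau)^KL^6=\mathcal O(\phi n)$.

Parts a) and b) require enough candidates for their correlation to matter at every level. Part c) keeps the relevant nodes large. For fixed $\rho$, $K$ and $\phi$, (H2) only asks that $p_0\to\infty$ and $\log p_0=\mathcal O(n^{1/6})$.

Expectations refer to the joint distribution of the model, the design, the nonresponse and the randomization. We write $\|\cdot\|_q$ for the corresponding $L^q$ norm, $\Phi$ for the standard normal distribution function, and $u_n\asymp v_n$ when $u_n/v_n$ stays between two positive constants. The results are governed by the *inflation factor*

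$$I_n=\frac{\rho\log p_0}{1+\rho K}\,\big(2\sqrt{1-\rho}\big)^{K}. \tag{2}$$

## 3 Regression tree imputation

We first describe the mechanism informally. In a node $A$ containing $n_A$ units, let $D_A$ be the mean of $y$ in class $+1$ minus its mean in class $-1$. Every candidate is correlated with the class, so all their fitted effects are shifted in the direction of $D_A$. Among many candidates, even a small shift decides whether the largest effect in absolute value is positive or negative. The selected predictor therefore has an effect with the sign of $D_A$.

That effect is mostly noise, and adjusting for it overcorrects the class difference. In *both* children,

$$D_{\text{child}}\approx D_A-\operatorname{sign}(D_A)\,\frac{2\delta}{\tau}\sqrt{\frac{2\sigma^2\log p_0}{n_A}}. \tag{3}$$

The steps grow as the nodes shrink, so each step reverses the sign. Nodes at the same depth consequently share a sign, which is determined at the root.

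To state the result, identify a node with the sequence $s=(s_1,\dots,s_l)\in\{-1,1\}^l$ of predictor values leading to it, called its address. For $f=\pm1$, let

$$P_f(s)=\prod_{i=1}^l\frac{1+\delta fs_i}{2},\qquad P(s)=\alpha_+P_+(s)+\alpha_-P_-(s).$$

Define $\beta(\emptyset)=0$ at the root and $\beta(sz)=P(s)^{-1/2}-\beta(s)$ for the children $sz$ of $s$, $z=\pm1$. Set

$$\Gamma_K=\sum_{s\in\{-1,1\}^K}\frac{P_+(s)P_-(s)}{P(s)}\,\beta(s),\qquad \omega_n=\kappa\,\sigma\,\Gamma_K\sqrt{\frac{2\rho\log p_0}{(1-\rho)\,\phi\bar q\,n}}. \tag{4}$$

Finally, let

$$Z_b=\{a\sigma^2(1-\kappa^2)\}^{-1/2}\sum_{k\in S_b}(F_k+\kappa)\epsilon_k ,$$

which measures the chance association between the class and the errors at the root and is asymptotically standard normal.

**Result 3.1.** *Under (H1) and (H2), $\omega_n^2\asymp I_n/(\phi n)$ and*

$$\big\|\widehat\mu^{(b)}_{tree}-\mu-(-1)^{K-1}\omega_n\operatorname{sign}(Z_b)\big\|_4=o(\omega_n)+\mathcal O\{(\phi n)^{-1/2}\}.$$

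When $I_n\to\infty$, the error of a tree with up to $2^K$ terminal nodes is thus, to first order, a single coin toss between $-\omega_n$ and $\omega_n$.

## 4 From trees to forests

### 4.1 Order of the variance

The variables $Z_1,\dots,Z_B$ are computed from overlapping subsamples. Averaging the trees therefore cannot remove the effect.

**Result 4.1.** *Under (H1) and (H2), $\mathbb E[\widehat\mu_{rf}-\mu]=0$. If $I_n\to\infty$, then*

$$\mathbb V(\widehat\mu_{rf}-\mu)\asymp\Big(1+\frac1{B\phi}\Big)\frac{I_n}{n}.$$

*If $I_n$ is bounded, the variance is $\mathcal O[\{1+(B\phi)^{-1}\}/n]$.*

In the following examples, $\phi$ is fixed, while $B$ and $p\ge p_0$ are arbitrary.

**Example 4.1.** *Almost no cancellation.* Fix $c_1,c_2\in(0,1)$, and let $K=\lfloor c_1\log_2n\rfloor$, $\rho=1/K$ and $\log p_0\sim(\log n)^{1+c_2}$. Then (H2) holds and

$$\mathbb V(\widehat\mu_{rf}-\mu)\asymp\frac{2^KL}{Kn}\asymp n^{c_1-1}(\log n)^{c_2}.$$

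By comparison, Section A.5 shows that a single imputed value satisfies

$$\mathbb E\big[\{\widehat m^{(b)}(\mathbf x_k)-m_0\}^2\,\big|\,k\in S_m\big]=\mathcal O(2^KKL/n). \tag{5}$$

Averaging over all nonrespondents and all trees gains at most a factor of order $\log^2n$, although the correlation between predictors tends to zero. With $p_0=p$ or $p_0=\sqrt p$, and $B\to\infty$, this forest satisfies the consistency conditions of DGH.

**Example 4.2.** *Polynomial dimension.* Let $p_0=\lceil n^{c_1}\rceil$, $K=\lfloor(\log n)^{1-c_2}\rfloor$ and $\rho=1/K$. Then $n\,\mathbb V(\widehat\mu_{rf}-\mu)\asymp2^K(\log n)^{c_2}$. This exceeds every power of $\log n$, even with far fewer predictors than respondents.

**Example 4.3.** *A phase transition.* Fix $\rho$ and $0<c_1<1/\log(2/\tau)$. Let $K=\lfloor c_1\log n\rfloor$ and $\log L\sim(\log n)^{2/3}$. Then $I_n\asymp(2\tau)^KL/K$. The variance is $\mathcal O(1/n)$ if and only if $\rho>3/4$. For $\rho<3/4$, it equals $n^{-1+c_1\log(2\tau)+o(1)}$. Strongly correlated predictors separate the classes quickly, which leaves few nodes where the class difference matters.

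### 4.2 Limiting distribution

Let $G_0,G_1,\dots$ be independent standard normal variables, and let

$$T_B=\frac1B\sum_{b=1}^B\operatorname{sign}\big(\sqrt\phi\,G_0+\sqrt{1-\phi}\,G_b\big).$$

Its limit as $B\to\infty$ is $T_\infty=2\Phi\{\sqrt{\phi/(1-\phi)}\,G_0\}-1$, read as $\operatorname{sign}(G_0)$ when $\phi=1$.

**Result 4.2.** *Assume (H1) and (H2), with $\phi$ fixed and $I_n\to\infty$. Then $(\widehat\mu_{rf}-\mu)/\omega_n$ converges in distribution to $T_B$ if $B$ is fixed, and to $T_\infty$ if $B\to\infty$. In both cases,*

$$\mathbb V(\widehat\mu_{rf}-\mu)\sim\omega_n^2\Big\{\frac1B+\Big(1-\frac1B\Big)\frac2\pi\arcsin\phi\Big\}.$$

*In particular, for $\phi=1/2$ and $B\to\infty$, the limit is uniform on $[-1,1]$.*

Bühlmann and Yu (2002) observed that bagging a single unstable indicator produces a uniform limit. Result 3.1 shows that an entire deep tree behaves as one such indicator.

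## 5 Variance estimation

### 5.1 Estimators that condition on the partition

Under our design, the three variance estimators studied by DGH have the form $\widehat V=(1-n/N)s_\xi^2/n$, where $s_\xi^2$ is the sample variance of

$$\xi_k=\widetilde y_k+\frac1B\sum_{b:\,k\in S_b}\frac{N_b(\mathbf x_k,S_m)}{N_b(\mathbf x_k,S_b)}\,\widehat\epsilon_k^{(b)},\qquad k\in S. \tag{6}$$

Here $\widetilde y_k$ is the observed or imputed value, and $N_b(\mathbf x,E)$ counts the units of $E$ in the terminal node of tree $b$ containing $\mathbf x$. The naive, linearized and cross-validated estimators take $\widehat\epsilon_k^{(b)}$ to be zero, the in-sample residual and the cross-validated residual, respectively.

**Result 5.1.** *Under the conditions of Result 4.2, and for any uniformly bounded residuals in (6),*

$$\mathbb E[\widehat V]\big/\,\mathbb V(\widehat\mu_{rf}-\mu)=\mathcal O(1/I_n)\to0 .$$

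*If $B$ is fixed and odd, or if $B\to\infty$, the coverage rate of $\widehat\mu_{rf}\pm1.96\,\widehat V^{1/2}$ tends to zero.*

The conclusion holds even if the true errors $\epsilon_k$ are used as residuals.

### 5.2 An impossibility result

One might hope that a replication method, which regrows the trees, would be consistent. The next result rules this out, by a contiguity argument of the kind used by Leeb and Pötscher (2006).

Consider a yes/no item coded $\pm1$. For fixed $\gamma$, let $\mathbb P_\gamma$ be the model in which (H1c) is replaced by

$$\mathbb E[y_k\mid F_k,\mathbf x_k,r_k]=m_\gamma(\mathbf x_k):=\frac{\gamma}{p\sqrt{\rho n}}\sum_{j=1}^px_{kj}.$$

This regression function is linear and tends uniformly to zero, and the data remain missing at random. The model $\mathbb P_0$ satisfies (H1). Let $V_\gamma$ be the variance of $\widehat\mu_{rf}-\mu$ under $\mathbb P_\gamma$.

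**Result 5.2.** *Suppose that the conditions of Result 4.2 hold under $\mathbb P_0$. Let $\widehat V$ be any, possibly randomized, function of the observed data such that $\widehat V/V_0\to1$ in $\mathbb P_0$-probability. Then, for every $C_0>0$, there is a fixed $\gamma$ such that $\mathbb P_\gamma(\widehat V>C_0V_\gamma)\to1$.*

### 5.3 Out-of-bag node means

These results suggest changing the point estimator. The familiar device of honesty (Wager and Athey, 2018) is enough to restore the rate. Keep each partition, but predict with the mean of the units of $S_r\setminus S_b$ in the node, or with the mean of all of $S_r\setminus S_b$ if the node contains none of them.

**Proposition 5.1.** *Under (H1), with $\phi<1$ fixed, the resulting imputed estimator has mean squared error $\mathcal O(1/n)$, uniformly in $K,p,p_0,\rho$ and $B$.*

## 6 Choice of hyper-parameters

### 6.1 Choice of $B$ and $\phi$

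By Result 4.1, neither more trees nor smaller subsamples, within the range (H2c), bring the variance below the order $I_n/n$.

The total variance is exactly $v_\infty+v/B$, where $v/B$ is the expected randomization variance. Applying Result 4.2 with $B=1$ and $B=2$ gives $v\sim\omega_n^2(1-\frac2\pi\arcsin\phi)$ for $\phi<1$. With half-samples, randomization therefore accounts for a limiting share $2/(B+2)$ of the variance, so a few hundred trees make it negligible. However, $nv\to\infty$. The bound $C/B$ in Proposition 5.1 of DGH must accordingly be read without the normalization $\sqrt n$, which is how it appears in their proof.

### 6.2 Choice of $K$ and $p_0$

For $\rho<3/4$, the inflation factor is exponential in $K$ but only logarithmic in $p_0$. Replacing $p_0=p$ by $p_0=\sqrt p$ merely halves the asymptotic variance. Our proofs hold conditionally on the candidate sets, so forcing a prespecified group of predictors into every candidate set does not alter the conclusions.

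## 7 Final remarks

With many correlated predictors, the errors of a CART tree can add up across nodes instead of cancelling. This can dominate the variance of an imputed mean that is unbiased and consistent, and it cannot be captured by changing the residuals in (6).

Our results concern one model, subsampled trees of limited depth, and a diverging number of candidates. They do not contradict the good performance that DGH report at $n=250$. We have not treated continuous predictors or bootstrap resampling. Example 4.1 uses slightly more than polynomially many predictors, and it remains open whether polynomially many can produce polynomial inflation.

## References

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *The Annals of Statistics*, 41:802–837.

Breiman, L. (2001). Random forests. *Machine Learning*, 45:5–32.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *The Annals of Statistics*, 30:927–961.

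Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68.

Chetverikov, D., Shaikh, A. and Wilhelm, D. (2026). Inconsistency of deep random forests. arXiv:2612.06569.

Dagdoug, M., Goga, C. and Haziza, D. (2025). Statistical inference in the presence of imputed survey data through regression trees and random forests. *Scandinavian Journal of Statistics*. Statement numbers refer to the manuscript version.

Dagdoug, M. and Haziza, D. (2026). A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.

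Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Transactions of the American Mathematical Society*, 54:361–372.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19:293–325.

Leeb, H. and Pötscher, B. M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? *The Annals of Statistics*, 34:2554–2591.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113:1228–1242.

## A Appendix

Without loss of generality, $m_0=0$ and $\sigma=1$. Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$, the node or the candidate sets.

We condition on $S$ and on the response indicators, with $|n_r/n-\bar q|\le n^{-1/4}$. The complementary event has probability at most $2e^{-2\sqrt n}$, and it is negligible because all the estimators are polynomially bounded. The respondents are then i.i.d. with class probabilities $\alpha_f$, the nonrespondents are i.i.d. with class probabilities $\alpha'_f=(1-q_f)/\{2(1-\bar q)\}$, and $a\sim\phi\bar qn$. Put

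$$\lambda=\sqrt{2L},\qquad t=L^{\eta/4},\qquad g=\frac{\delta\lambda}{\tau\sqrt a}.$$

Then $\omega_n\sim\kappa g\Gamma_K$. By (H2), $K=o(L)$, $\delta\lambda\ge L^{\eta/2}$ and $a(\tau/2)^K\ge cL^6$.

Besides standard exponential inequalities, we use two classical theorems.

* **Feller (1943).** If $T$ is a sum of independent centred variables, each bounded in absolute value by $\varrho$, and $\mathbb V(T)=1$, then $\mathbb P(T>x)/\{1-\Phi(x)\}\to1$ uniformly as $\varrho x^3\to0$ with $x\ge1$.
* **Hoeffding (1948).** A U-statistic of degree $a$ based on $n_r$ i.i.d. observations has variance at most $a/n_r$ times that of its kernel.

In Sections A.1–A.4 we consider one tree. We draw a candidate set in advance for every address, and condition on these sets and on $S_b$.

### A.1 Preliminary bounds

*Order of $\Gamma_K$.* We have $c\le P(sz)/P(s)\le c_*^2$, where $c_*^2=(1+\sqrt{\rho^*})/2<1$. By induction, $0\le\beta(s)\le c_*P(s)^{-1/2}$, and hence $\beta(sz)\ge(1-c_*)P(s)^{-1/2}$. Therefore

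$$\beta(s)\asymp P(s)^{-1/2},\qquad s\ne\emptyset. \tag{7}$$

Let $h(s)=\sum_is_i$ and $\vartheta=\operatorname{artanh}\delta\asymp\delta$. At depth $l$, $P_f(s)=(\tau/2)^le^{f\vartheta h(s)}$. At depth $K$, it follows that

$$\frac{P_+(s)P_-(s)}{P(s)}\beta(s)\asymp(\tau/2)^{K/2}e^{-3\vartheta|h(s)|/2}. \tag{8}$$

The proportion of addresses with $h(s)=j$ is at most $CK^{-1/2}$. It is at least $cK^{-1/2}$ when $|j|\le\sqrt K$ and $j$ has the parity of $K$. The average of the exponential in (8) is thus of order $\min\{1,(\rho K)^{-1/2}\}$. Consequently,

$$\Gamma_K\asymp(2\tau)^{K/2}(1+\rho K)^{-1/2},\qquad \omega_n^2\asymp I_n/a. \tag{9}$$

*Uniform concentration.* A *cell* with address $s$ of length $l\le K$ is a set $\{\mathbf x:x_{j_i}=s_i,\ i\le l\}$, where the $j_i$ are distinct and $j_i$ is a candidate at $(s_1,\dots,s_{i-1})$. Every node is a cell, and there are at most $2(2p_0)^K$ cells.

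In a cell, let $n_f$ be the number of units of $S_b$ in class $f$. Its expectation is $\nu_f=a\alpha_fP_f(s)$. Let $\sum_{(f)}$ denote summation over these units. Define $\Lambda$ as the smallest number at least $1$ such that, for all cells and both classes,

$$|n_f-\nu_f|\le\sqrt{\nu_f\Lambda}+\Lambda,\qquad \Big|\sum\nolimits_{(f)}\epsilon_k\Big|\le\sqrt{n_f\Lambda},\qquad \Big|\sum\nolimits_{(f)}(\epsilon_k^2-1)\Big|\le\sqrt{n_f\Lambda}.$$

The Bernstein and Hoeffding inequalities give $\mathbb P(\Lambda>x)\le C(2p_0)^Ke^{-cx}$, so that

$$\|\Lambda\|_4\le CKL,\qquad \mathbb P(\Lambda>L^2)\le Ce^{-cL^2}. \tag{10}$$

For the node at address $s$, let $n_s=n_++n_-$ be its size and $\bar\epsilon_s$ its mean. The definition of $\Lambda$ implies

$$n_f\le2(\nu_f+\Lambda),\quad \nu_f\le2n_f+3\Lambda,\quad |\bar\epsilon_s|\le C\min\{1,\sqrt{\Lambda/n_s}\},\quad |n_f-\nu_f|\,|\bar\epsilon_s|\le C\Lambda. \tag{11}$$

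Let $\bar\epsilon_f$ be the class means in the node, and put $D_s=\bar\epsilon_+-\bar\epsilon_-$ and $H_s=n_+n_-D_s/n_s$, with $H_s=0$ if a class is empty. Then

$$|H_s|\le\sqrt\Lambda\,\frac{n_-\sqrt{n_+}+n_+\sqrt{n_-}}{n_s}\le\sqrt{2\Lambda\min(n_+,n_-)}. \tag{12}$$

### A.2 The candidates at a node

In the node at $s$, let $\pi_f=n_f/n_s$. Let $\sigma_f^2$ and $\sigma_s^2$ be the empirical variances of the errors in class $f$ and in the whole node, with divisors $n_f$ and $n_s$. Call the node *regular* if $n_f\ge L^4$ and $\sigma_f\ge1/2$ for both classes.

For a predictor $j$, put $e_{kj}=(x_{kj}-\delta F_k)/\tau$ and $W_j=(W^0_+,W^0_-,W^1_+,W^1_-)$, where

$$W^0_f=\frac1{\sqrt{n_f}}\sum\nolimits_{(f)}e_{kj},\qquad W^1_f=\frac1{\sigma_f\sqrt{n_f}}\sum\nolimits_{(f)}(\epsilon_k-\bar\epsilon_f)e_{kj}.$$

Define also

$$u=\frac1{\sigma_s}\Big(\sqrt{\pi_+}(\bar\epsilon_+-\bar\epsilon_s),\ \sqrt{\pi_-}(\bar\epsilon_--\bar\epsilon_s),\ \sqrt{\pi_+}\,\sigma_+,\ \sqrt{\pi_-}\,\sigma_-\Big),\qquad d=\frac{2\delta H_s}{\tau\sigma_s\sqrt{n_s}}.$$

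The analysis of variance identity shows that $u$ is a unit vector. Summing over the node,

$$\sum_k(\epsilon_k-\bar\epsilon_s)x_{kj}=\tau\sigma_s\sqrt{n_s}\,(d+\langle u,W_j\rangle).$$

With $\bar x_j$ the node mean of predictor $j$, splitting on $j$ therefore reduces the residual sum of squares by

$$\tau^2\sigma_s^2\,\frac{(d+\langle u,W_j\rangle)^2}{1-\bar x_j^2}. \tag{13}$$

A candidate is *unused* if no ancestor was split on it. The other candidates are constant on the node. Call a regular node *typical* if, with $j$ ranging over its unused candidates,

$$\max_j\|W_j\|\le\lambda+t/\lambda\qquad\text{and}\qquad\max_j z\langle u,W_j\rangle\ge\lambda-t/\lambda\quad\text{for }z=\pm1. \tag{14}$$

**Lemma 1.** *For each address of length less than $K$, the probability that its node exists, is regular and is not typical is at most $e^{-t/2}$.*

*Proof.* The candidates may already have been examined at ancestors, so they need not be independent of the node. For a fixed set $J$ of predictors, let $\mathcal T^{-J}$ be the tree grown after deleting $J$ from every candidate set. If the path to $s$ in the original tree uses no element of $J$, the two trees have the same node at $s$.

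Condition on the classes, the errors and the predictors outside $J$. This determines $\mathcal T^{-J}$. Suppose that its node at $s$ exists and is regular. The vectors $W_j$, $j\in J$, computed in that node are then i.i.d. with identity covariance. For a unit vector $v$, the variable $\langle v,W_j\rangle$ is a sum of independent centred terms bounded by $CL^{-2}$. Since $L^{-2}\lambda^3\to0$, Feller's theorem gives

$$\mathbb P(\langle v,W_j\rangle>x)\asymp x^{-1}e^{-x^2/2},\qquad1\le x\le2\lambda .$$

For the first condition in (14), take $J=\{j\}$. The unit sphere of $\mathbb R^4$ has a $\lambda^{-1}$-net with at most $C\lambda^3$ points, and some point $v$ of this net satisfies $\langle v,W_j\rangle\ge\{1-1/(2\lambda^2)\}\|W_j\|$. Hence

$$\mathbb P(\|W_j\|>\lambda+t/\lambda)\le C\lambda^3e^{-L-t}.$$

Summing over the $p_0=e^L$ candidates bounds the failure probability by $C\lambda^3e^{-t}$.

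For the second condition, fix $K$ disjoint blocks of $\lfloor p_0/K\rfloor$ candidates at $s$. The path uses at most $K-1$ predictors, so some block is entirely unused. For each block $J$ and each $z$, every $j\in J$ satisfies $z\langle u,W_j\rangle\ge\lambda-t/\lambda$ in the node of $\mathcal T^{-J}$ with conditional probability at least $c\lambda^{-1}e^{-L+t}$, independently over $j$. A union bound over blocks and signs bounds the failure probability by $2K\exp\{-ce^t/(K\lambda)\}$.

Both bounds are $o(e^{-t/2})$. ∎

### A.3 The effect of one split

Call an address *central* if $\vartheta|h(s)|\le(\eta/8)\log L$. For a central address of length at most $K$, we have $\nu_f\ge cL^{6-\eta/8}\ge L^5$. On the event $\Lambda\le L^2$, its node, if it exists, therefore satisfies

$$\frac{n_f}{\nu_f},\ \sigma_f,\ \sigma_s=1+\mathcal O(L^{-3/2}),\qquad\pi_f\ge cL^{-\eta/4},\qquad|d|\le CL, \tag{15}$$

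where the last bound uses (12). In particular, the node is regular.

Let $\zeta_s$ be the sign of $\sum_k(\epsilon_k-\bar\epsilon_s)x_{kj}$ for the predictor $j$ selected at $s$, with $\zeta_s=0$ if there is no split.

**Lemma 2.** *Suppose that $\Lambda\le L^2$ and that the node at a central address $s$ of length less than $K$ is typical. Then it is split, and:*

*i) $\zeta_s=\operatorname{sign}(D_s)$ whenever $\lambda|d|>2t$;*

*ii) $\zeta_s=\pm1$ and, for $z=\pm1$, $\;D_{sz}=D_s-2gP(s)^{-1/2}\{\zeta_s+\mathcal O(L^{-\eta/4})\}$.*

*Proof.* By (14), every unused candidate has

$$\bar x_j=\delta(\pi_+-\pi_-)+\mathcal O(\lambda/\sqrt{n_s})=\delta(\pi_+-\pi_-)+\mathcal O(L^{-2}).$$

These candidates are thus nonconstant. Up to a factor common to all of them, the square root of (13) equals $|d+\langle u,W_j\rangle|+\mathcal O(L^{-1})$. By (14), the vector $W$ of the selected predictor satisfies $|d+\langle u,W\rangle|\ge|d|+\lambda-2t/\lambda$. Hence $\zeta_s=\pm1$ and

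$$\lambda+t/\lambda\ \ge\ \|W\|\ \ge\ \zeta_s\langle u,W\rangle\ \ge\ \lambda-2t/\lambda+(|d|-\zeta_sd).$$

It follows that $|d|-\zeta_sd\le3t/\lambda$, which proves i). The same inequalities give

$$\|W-\zeta_s\lambda u\|^2\le(\lambda+t/\lambda)^2-2\lambda(\lambda-2t/\lambda)+\lambda^2\le7t.$$

Together with (15), this yields $W^1_f=\zeta_s\lambda\sqrt{\pi_f}+\mathcal O(\sqrt t)$.

The indicator of child $z$ is $(1+zx_{kj})/2$. Its class $f$ therefore has $\{n_f(1+z\delta f)+z\tau\sqrt{n_f}W_f^0\}/2$ units, over which $\epsilon_k-\bar\epsilon_f$ sums to $z\tau\sigma_f\sqrt{n_f}W^1_f/2$. From parent to child, the mean of class $f$ changes by

$$\frac{z\tau\sigma_fW^1_f}{\sqrt{n_f}\{1+z\delta f+\mathcal O(L^{-2})\}}=\zeta_s\lambda\,\frac{z-\delta f}{\tau\sqrt{n_s}}+\mathcal O\big(\sqrt{t/n_f}\big),$$

where we used $z\tau/(1+z\delta f)=(z-\delta f)/\tau$. Subtracting the change for $f=-1$ from that for $f=1$ eliminates $z$ and leaves

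$$D_{sz}-D_s=-\frac{2\zeta_s\delta\lambda}{\tau\sqrt{n_s}}+\mathcal O\big(L^{\eta/4}/\sqrt{n_s}\big).$$

Since $\delta\lambda\ge L^{\eta/2}$ and $n_s=aP(s)\{1+\mathcal O(L^{-3/2})\}$, part ii) follows. ∎

### A.4 Proof of Result 3.1

Given the tree, a nonrespondent falls in the node at $s$ with probability $Q(s)=\sum_f\alpha'_fP_f(s)\le CP(s)$. The conditional mean of an imputed value is $M_b=\sum_sQ(s)\bar\epsilon_s$, the sum being over terminal nodes. We prove that

$$M_b=(-1)^{K-1}\frac{\omega_n}{1-\bar q}\operatorname{sign}(Z_b)+R_b,\qquad\|R_b\|_4=o(\omega_n)+\mathcal O(a^{-1/2}). \tag{16}$$

*Step 1: reduction to class differences.* Let $w_f=\alpha'_f/\alpha_f$, so that $Q(s)=\sum_fw_f\nu_f/a$. By (11), replacing $\nu_f$ by $n_f$ changes each term of $M_b$ by at most $C\Lambda/a$. Since $n_f(\bar\epsilon_s-\bar\epsilon_f)=-fH_s$,

$$M_b=\frac1a\sum_{k\in S_b}w_{F_k}\epsilon_k-\frac{w_+-w_-}{a}\sum_sH_s+\mathcal O(2^K\Lambda/a). \tag{17}$$

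The first term is $\mathcal O(a^{-1/2})$ in $L^4$. For the last, (9), (10) and (H2) give

$$\frac{\|2^K\Lambda/a\|_4}{\omega_n}\le CKL\sqrt{\frac{(2/\tau)^K}{a}}\sqrt{\frac{1+\rho K}{\rho L}}\le\frac{CK}{L^2}\to0. \tag{18}$$

A terminal node of depth less than $K$ has an unused candidate, because $p_0>K$. This candidate is constant on the node, so one of the two corresponding subcells is empty. The first two inequalities of (11) hold for all cells and give $n_s\le C\Lambda$, whence $|H_s|\le C\Lambda$. Such nodes can be absorbed in the last term of (17).

*Step 2: propagation of the sign.* Let $\mathcal E=\{\Lambda\le L^2,\ |D_\emptyset|\le\sqrt{t/a}\}$. By (10) and Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le Ce^{-ct}$.

For $s\in\{-1,1\}^K$, let $s^l$ be its prefix of length $l$. Call $s$ *good* if $\mathcal E$ occurs, all of $s^0,\dots,s^K$ are central, and the event in Lemma 1 occurs for none of $s^0,\dots,s^{K-1}$. Write $\zeta=\zeta_\emptyset$. We claim that all nodes along a good address exist and that

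$$D_{s^l}=2(-1)^l\zeta g\,\beta(s^l)\{1+\mathcal O(L^{-\eta/4})\},\qquad1\le l\le K. \tag{19}$$

Suppose that the nodes $s^i$, $i<l$, exist and have $\zeta_{s^i}=(-1)^i\zeta$. This holds for $l=1$. Apply Lemma 2 ii) to each of them and add the increments. The main terms sum to $2(-1)^l\zeta g\beta(s^l)$. The errors, together with $D_\emptyset$, are at most

$$CgL^{-\eta/4}\sum_{i<l}P(s^i)^{-1/2}\le CgL^{-\eta/4}P(s^l)^{-1/2},$$

because the summands increase geometrically. By (7), this proves (19) at level $l$, with a constant independent of $l$. If $l<K$, then (7), (15) and (19) give, at $s^l$,

$$\lambda|d|\ge c\lambda\delta\sqrt{n_{s^l}}\,\pi_+\pi_-|D_{s^l}|\ge c\rho L^{1-\eta/4}\ge cL^{3\eta/4}>2t.$$

Lemma 2 i) now gives $\zeta_{s^l}=(-1)^l\zeta$, which completes the induction. Uniformly over good addresses, (15) and (19) yield

$$\frac{H_s}{a}=2(-1)^K\zeta g\,\alpha_+\alpha_-\frac{P_+(s)P_-(s)}{P(s)}\beta(s)\{1+o(1)\}. \tag{20}$$

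*Step 3: the other addresses.* Let $\chi$ be the proportion of addresses in $\{-1,1\}^K$ that are not good. By the maximal inequality for a simple random walk, the proportion with a noncentral prefix is at most $2\exp\{-c(\log L)^2/(\rho K)\}$. This is $o(\rho/K)$ by (H2b). The remaining proportion lies in $[0,1]$ and, by Lemma 1, has expectation at most $CKe^{-ct}$. Since $\rho/K\ge L^{-2}$, we obtain $\|\chi\|_8=o(\rho/K)$.

At depth $K$, $\min_fP_f(s)\le(\tau/2)^K$. By (11) and (12), the nodes at addresses that are not good contribute to $a^{-1}\sum_s|H_s|$ at most

$$C\sqrt{\Lambda/a}\,(2\tau)^{K/2}\chi+C2^K\Lambda/a .$$

The second term is covered by (18). By Hölder's inequality, (9) and (10), the $L^4$ norm of the first is at most

$$C\omega_n\sqrt{K(1+\rho K)/\rho}\,\|\chi\|_8=o(\omega_n).$$

By (8), the same addresses contribute at most $C(2\tau)^{K/2}\chi$ to $\Gamma_K$, which is $o(\Gamma_K)$ in $L^4$. We may therefore sum the main term of (20) over all addresses and substitute it in (17). The identity $\bar q\alpha_++(1-\bar q)\alpha'_+=1/2$ gives

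$$2(w_+-w_-)\alpha_+\alpha_-=2(\alpha'_+-\alpha_+)=\kappa/(1-\bar q).$$

This proves (16) with $\zeta$ in place of $\operatorname{sign}(Z_b)$.

*Step 4: the sign at the root.* Let $\bar F$ be the mean of $F_k$ over $S_b$. Its expectation is $-\kappa$, so

$$\frac{2H_\emptyset}{\sqrt a}=\frac1{\sqrt a}\sum_{k\in S_b}(F_k-\bar F)\epsilon_k=\sqrt{1-\kappa^2}\,Z_b+o_{\mathbb P}(1).$$

As $Z_b$ is asymptotically standard normal and $\delta\lambda/t\to\infty$, we have $\lambda|d|>2t$ at the root with probability tending to one. Lemmas 1 and 2 give $\mathbb P\{\zeta\ne\operatorname{sign}(Z_b)\}\to0$. This proves (16).

Finally, given the respondents and the trees, the forest's imputed values are i.i.d. and bounded, with mean $\bar M=B^{-1}\sum_bM_b$. Both $\mu$ and $n^{-1}\sum_{S_r}\epsilon_k$ are $\mathcal O(n^{-1/2})$ in $L^4$. Hence

$$\big\|\widehat\mu_{rf}-\mu-(n_m/n)\bar M\big\|_4=\mathcal O(n^{-1/2}). \tag{21}$$

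Since $n_m/n\to1-\bar q$, Result 3.1 follows from (9), (16) and the case $B=1$ of (21). ∎

### A.5 Proofs of Results 4.1 and 4.2

Replacing every $\epsilon_k$ by $-\epsilon_k$ preserves the distribution of the data and all the partitions. It changes the signs of $\widehat\mu_{rf}-\mu$, $Z_b$ and $R_b$. These variables, and $\operatorname{sign}(Z_b)$, are therefore centred.

Given the data, the $R_b$ are i.i.d., and their conditional mean is a U-statistic of degree $a$. Hoeffding's theorem gives

$$\mathbb E\Big[\Big(\frac1B\sum_bR_b\Big)^2\Big]\le\Big(\frac1B+\frac a{n_r}\Big)\mathbb E[R_1^2]. \tag{22}$$

Let $\bar\zeta_B=B^{-1}\sum_b\operatorname{sign}(Z_b)$. The same argument gives $\mathbb E[\bar\zeta_B^2]\le1/B+a/n_r$. Conversely, the signs are nonnegatively correlated, so $\mathbb E[\bar\zeta_B^2]\ge\mathbb P(Z_1\ne0)/B$. If $Z_0$ is the analogue of $Z_b$ computed on all of $S_r$, then also

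$$\mathbb E[\bar\zeta_B^2]\ge(\mathbb E[\bar\zeta_BZ_0])^2=(a/n_r)(\mathbb E|Z_1|)^2\ge c\phi .$$

Thus $\mathbb E[\bar\zeta_B^2]\asymp\phi+1/B$.

Now combine (16), (21) and (22) with $\omega_n^2\asymp I_n/(\phi n)$. If $I_n$ is bounded, the variance is at most $C(\phi+1/B)/(\phi n)$. If $I_n\to\infty$, every remainder is $o\{\omega_n(\phi+1/B)^{1/2}\}$ in $L^2$, and so $\mathbb V(\widehat\mu_{rf}-\mu)\sim\omega_n^2\,\mathbb E[\bar\zeta_B^2]$. This proves Result 4.1.

Under the conditions of Result 4.2, (16) and (21) give

$$\big\|\widehat\mu_{rf}-\mu-(-1)^{K-1}\omega_n\bar\zeta_B\big\|_4=o(\omega_n). \tag{23}$$

Fix $B$. Given the subsamples, $(Z_1,\dots,Z_B)$ is a sum of independent centred vectors bounded by $Ca^{-1/2}$. Its variances equal one, and its covariances $|S_b\cap S_{b'}|/a$ tend to $\phi$ in probability. The central limit theorem shows that $\bar\zeta_B$ converges in distribution to $T_B$.

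For $B\ge B_0$, conditional independence of the trees gives $\|\bar\zeta_B-\bar\zeta_{B_0}\|_2\le B_0^{-1/2}$. Letting first $n$ and then $B_0$ tend to infinity handles the case $B\to\infty$. The limits are symmetric, so the factor $(-1)^{K-1}$ is immaterial. The variance formula follows because the signs of two standard normal variables with correlation $\phi$ have covariance $(2/\pi)\arcsin\phi$. ∎

To verify (5), note that (11) implies

$$aQ(s)\le C(n_s+\Lambda), \tag{24}$$

and hence $Q(s)\bar\epsilon_s^2\le C\Lambda/a$. Sum over the terminal nodes and use (10).

### A.6 Proof of Result 5.1

Let $n'_s$ be the number of nonrespondents in terminal node $s$ of the first tree. By Jensen's inequality and the boundedness of the residuals,

$$\mathbb E\sum_{k\in S}\xi_k^2\le Cn+C\,\mathbb E\sum_s(n'_s)^2/n_s .$$

Given the respondents and the tree, $n'_s$ is binomial with mean $n_mQ(s)$. As $\phi$ is fixed, (24) bounds its second moment by $C(n_s+\Lambda)^2$. Since $n_s\ge1$, the right-hand side is at most

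$$Cn+C2^K\,\mathbb E[\Lambda^2]\le Cn+C2^KL^4=\mathcal O(n).$$

Hence $\mathbb E[\widehat V]=\mathcal O(1/n)$, and the first claim follows from Result 4.1. In particular, $\widehat V^{1/2}/\omega_n\to0$ in probability. The limit in Result 4.2 has no atom at zero when $B$ is odd or $B\to\infty$, which proves the second claim. ∎

### A.7 Proof of Result 5.2

Here we do not condition on the response indicators. Consider the observed data, augmented by the classes and all randomization. The likelihood ratio of $\mathbb P_\gamma$ to $\mathbb P_0$ is

$$\mathcal L=\prod_{k\in S_r}\{1+y_km_\gamma(\mathbf x_k)\}.$$

Since $\mathbb E[m_\gamma(\mathbf x_k)^2\mid F_k,r_k]=(\gamma^2/n)\{1+\tau^2/(\rho p)\}$ and $\rho p\to\infty$, we have $\mathbb E_0[\mathcal L^2]\le e^{2\gamma^2}$. By the Cauchy–Schwarz inequality, every function $\Delta$ of these data satisfies

$$\mathbb E_\gamma[\Delta^2]\le e^{\gamma^2}(\mathbb E_0[\Delta^4])^{1/2}. \tag{25}$$

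Under every $\mathbb P_\gamma$, the $y_k$ are i.i.d. and centred, so $\|\mu\|_4=\mathcal O(N^{-1/2})=o(\omega_n)$. Apply (25) to $\Delta=\widehat\mu_{rf}-(-1)^{K-1}\omega_n\bar\zeta_B$ and use (23). This gives

$$V_\gamma/\omega_n^2=\mathbb V_\gamma(\bar\zeta_B)+o(1)\le\mathbb V_\gamma\{\operatorname{sign}(Z_1)\}+o(1),$$

where $Z_b$ is computed with $y_k$ in place of $\epsilon_k$. For a respondent, $(F_k+\kappa)y_k$ has mean $\gamma(1-\kappa^2)/\sqrt n$ under $\mathbb P_\gamma$. Therefore $Z_1$ is asymptotically normal with variance one and mean $\gamma'=\gamma\{\phi\bar q(1-\kappa^2)\}^{1/2}$, and

$$\limsup_n V_\gamma/\omega_n^2\le4\Phi(\gamma')\Phi(-\gamma').$$

This bound tends to zero as $\gamma\to\infty$, whereas $V_0/\omega_n^2$ has a positive limit. Choose $\gamma$ such that $V_0>2C_0V_\gamma$ for large $n$. Applying (25) to indicators shows that $\widehat V/V_0\to1$ in $\mathbb P_\gamma$-probability as well, and the result follows. ∎

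### A.8 Proof of Proposition 5.1

By Jensen's inequality, it suffices to treat one tree. Let $n'_s$ and $n''_s$ count the units of $S_m$ and of $S_r\setminus S_b$ in terminal node $s$. The out-of-bag errors are independent of the partition and of all the predictors. Given these, the sum of the imputed values has second moment at most

$$2\sum_{s:\,n''_s>0}\frac{(n'_s)^2}{n''_s}+\frac{2n^2}{n_r-a}.$$

Given the partition, $n'_s$ and $n''_s$ are independent binomial variables, with

$$\mathbb E[(n'_s)^2]\le n^2Q(s)^2+nQ(s),\qquad\mathbb E\Big[\frac{\mathbb 1_{n''_s>0}}{n''_s}\Big]\le\min\Big\{1,\frac{2}{(n_r-a+1)P(s)}\Big\}.$$

Since $Q(s)\le CP(s)$, $\sum_sQ(s)=1$ and $n_r-a\ge cn$, the sum of the imputed values has second moment $\mathcal O(n)$. The same holds for $\sum_{S_r}\epsilon_k$ and for $n\mu$. Dividing by $n^2$ completes the proof. ∎
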